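\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\topk}{top}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}

\begin{document}

\title{A Short Convergence Proof for Sharpness-Aware Federated Learning under Client-level Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
DP-FedSAM and DP-FedSAM-$\topk_k$ combine local sharpness-aware steps with clipping, Gaussian noise and sparsification. We give a short, self-contained proof of the non-convex convergence bound that Shi et al.\ state for these algorithms. The proof rests on one observation: in expectation, the privacy mechanism multiplies its input by a scalar, up to an error quadratic in that input. A communication round is therefore one gradient step with a small bias. The argument needs no drift recursion and no comparison of clipping factors. It covers partial participation and every sparsity ratio, and it bounds the unweighted gradient norm, which is larger than the weighted one in the original statement. That statement leaves its constants unspecified. Ours are explicit, and they depend on the clipping threshold, the number of local steps and, under sparsification, the sparsity ratio and the noise level. We show that the bound is false if any one of these four dependencies is dropped.
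\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

In Federated Learning (FL) with client-level Differential Privacy (DP), each client's model update is clipped and Gaussian noise is added \cite{mcmahan}. Shi et al.\ \cite{shi,shi-cvpr} compute the update with Sharpness Aware Minimization (SAM) \cite{foret}, and in \cite{shi} they also allow the client to transmit only a fraction $p$ of its coordinates. Their main theoretical result is the convergence bound \cite[Theorem 3]{shi}:
\begin{equation}\label{eq:target}
\frac1T\sum_{t=1}^T\E\big[\overline\alpha^t\|\nabla f(\w^t)\|^2\big]
\le H\bigg(
\underbrace{\frac{L(f(\w^1)-f^*)}{\sqrt{KT}}}_{X_T}
+\frac{L^2\sigma_l^2}{KT^2}
+\frac{\sum_{t=1}^T\E[\overline\alpha^t\sigma_g^2+\tilde\alpha^tL^2]}{T^2}
+\underbrace{\frac{L^2\sqrt T\sigma^2C^2pd}{m^2\sqrt K}}_{N_T}\bigg).
\end{equation}
Here $T$ is the number of rounds, $K$ is the number of local steps, and $\overline\alpha^t,\tilde\alpha^t\in[0,1]$ are the mean and the mean absolute deviation of the clipping factors. The other symbols are defined in Sections \ref{sec:pre}--\ref{sec:theory}. We have written $H$ for the constant that \cite{shi} leaves inside $\mathcal O(\cdot)$.

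\subsection{Motivation}
The argument in \cite{shi} splits each clipped update around the mean clipping factor, estimates the parts separately, and imports a client drift lemma from \cite{qu}. It does not say what $H$ may depend on, and this matters. If $\sigma>0$ and all parameters except $T$ are fixed, then $N_T\to\infty$, so \eqref{eq:target} eventually holds just because gradients are bounded. A useful proof has to cover the range where $N_T$ is small. This leads to our question: \emph{can the bound be obtained in that range, with explicit constants, from a single descent inequality?}

It can. Let $Q$ be the map that clips a vector, adds noise and sparsifies. We show that $\E Q(x)=\kappa x+\mathcal O(\|x\|^2)$ for a scalar $\kappa\in[p,1]$. A local update has size $\mathcal O(T^{-1/2})$, so the quadratic error is of the same order as the errors already caused by SAM and by local steps. All three can then be bounded crudely and added.

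\subsection{Contributions}
\begin{itemize}
\item We prove a non-asymptotic bound for both algorithms from one lemma and one descent step, with no restriction on the step size (Theorem \ref{th:main}).
\item We deduce \eqref{eq:target} for every $p$ and every $\sigma>0$, with explicit $H$. The weight $\overline\alpha^t$ and the two middle terms can be deleted (Theorem \ref{th:rate}).
\item We show that \eqref{eq:target} fails with a universal constant, and that the dependence of our $H$ on clipping, local steps, sparsity and noise cannot be removed (Proposition \ref{pr:need}).
\end{itemize}

\subsection{Organizations}
Section \ref{sec:rel} credits the ideas that we use. Sections \ref{sec:pre} and \ref{sec:method} fix the notation and the algorithm. The results are in Section \ref{sec:theory}, the counterexamples are in Section \ref{sec:ex}, and Section \ref{sec:con} concludes. Appendix \ref{app} contains all proofs.

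\section{Related work}\label{sec:rel}

\noindent\textbf{Client-level DP and clipping.}
X.~Zhang et al.\ \cite{xzhang} analyze clipped federated averaging by expressing the bias through differences of clipping factors, and the proof in \cite{shi} is of this type. Koloskova et al.\ \cite{koloskova} show that gradient clipping has an unavoidable bias. We use the familiar estimate of that bias by a second moment divided by the threshold, as in J.~Zhang et al.\ \cite{jzhang}.

\smallskip
\noindent\textbf{SAM and biased gradients.}
Qu et al.\ \cite{qu} analyze federated SAM by tracking the drift of both the iterates and the perturbations. We use only the length of the perturbation, which amounts to the view of SAM as an inexact gradient method \cite{khanh}. Our descent step is the standard one for biased stochastic gradients; see Ajalloeian and Stich \cite{ajalloeian}.

\smallskip
\noindent\textbf{Sparsification and noise.}
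Distributed top-$k$ descent can fail without error feedback \cite{beznosikov}. Fed-SMP \cite{hu} uses a common mask chosen before the noise is drawn, which is a different mechanism from the one studied here. The idea that noise added before a compressor reduces its bias appears, for the sign compressor, in Chen et al.\ \cite{chen} and Tang et al.\ \cite{tang}. To carry it over to top-$k$, we use a Gaussian identity from shrinkage estimation \cite{judge}, whose short proof we include.

\smallskip
The closest works are \cite{shi,shi-cvpr} for the statement, \cite{xzhang} for clipped local updates, and \cite{tang,ajalloeian} for the method. We know of no proof of \eqref{eq:target} outside \cite{shi,shi-cvpr}, and we have not seen the top-$k$ estimate \eqref{eq:topk} elsewhere.

\section{Preliminary}\label{sec:pre}

\subsection{Federated Learning}
There are $M$ clients. Client $i$ has a mini-batch loss $F_i(\w;\xi)$ on $\mathbb R^d$ and an objective $f_i(\w)=\E_\xi F_i(\w;\xi)$. As in the analysis of \cite{shi}, the global objective is $f=\frac1M\sum_if_i$. It has a finite minimum $f^*$. We condition on the initial model $\w^1$ and put $D=f(\w^1)-f^*$. All norms are Euclidean.

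\subsection{Differential Privacy}
For a threshold $C>0$, let $\clip(x)=x\min(1,C/\|x\|)$, with $C/0=\infty$. With noise multiplier $\sigma$ and $m$ participants per round, each participant adds noise $z\sim\mathcal N(0,s^2I_d)$ to its clipped update, where
\[
s=\sigma C/\sqrt m .
\]

\subsection{Local Update Sparsification}
The map $\topk_k$ keeps the $k$ coordinates of largest magnitude and sets the others to zero. The sparsity ratio is $p=k/d$. We assume $\sigma>0$ when $p<1$, as privacy requires in any case. When $p=1$ we also allow $\sigma=0$.

\section{Methodology}\label{sec:method}

We analyze Algorithm 1 of \cite{shi} without modification. In round $t$, client $i$ starts from $\w_i^0=\w^t$. For $\ell=0,\dots,K-1$, it draws a fresh mini-batch $\xi_i^\ell$ and computes
\begin{equation}\label{eq:local}
g_i^\ell=\nabla F_i(\w_i^\ell;\xi_i^\ell),\qquad
\tilde g_i^\ell=\nabla F_i\Big(\w_i^\ell+\rho\frac{g_i^\ell}{\|g_i^\ell\|};\xi_i^\ell\Big),\qquad
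\w_i^{\ell+1}=\w_i^\ell-\eta\tilde g_i^\ell .
\end{equation}
The perturbation is zero if $g_i^\ell=0$. The local update is $\Delta_i^t=\w_i^K-\w^t$. The server draws a uniformly random set $\mathcal W^t$ of $m$ clients and sets
\begin{equation}\label{eq:server}
\w^{t+1}=\w^t+\frac1m\sum_{i\in\mathcal W^t}Q(\Delta_i^t),\qquad
Q(x)=\topk_k\big(\clip(x)+z\big),
\end{equation}
with independent noise in each call of $Q$. As in that algorithm, sparsification comes after the noise. The case $p=1$ is DP-FedSAM, and $p<1$ is DP-FedSAM-$\topk_k$.

For the analysis, we let all $M$ clients compute $Q(\Delta_i^t)$, independently of $\mathcal W^t$. The clipping factors in \eqref{eq:target} are
\[
\alpha_i^t=\min\Big(1,\frac{C}{\|\Delta_i^t\|}\Big),\qquad
\overline\alpha^t=\frac1M\sum_{i=1}^M\alpha_i^t,\qquad
\tilde\alpha^t=\frac1M\sum_{i=1}^M|\alpha_i^t-\overline\alpha^t| .
\]

\section{Theoretical Analysis}\label{sec:theory}

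We work under the four assumptions of the original theorem. The fourth is invoked in \cite{shi} but printed only in the conference version \cite{shi-cvpr}. The first is applied to mini-batch losses, as it is in \cite{shi}. Each holds for all $i$ and $\w$.

\begin{assumption}[Lipschitz smoothness]\label{a1}
Every $\nabla F_i(\cdot\,;\xi)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
$\E_\xi\|\nabla F_i(\w;\xi)-\nabla f_i(\w)\|^2\le\sigma_l^2$ and $\frac1M\sum_i\|\nabla f_i(\w)-\nabla f(\w)\|^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{a3}
$\|\nabla f_i(\w)\|\le B$.
\end{assumption}
\begin{assumption}[Unbiased gradient estimator]\label{a4}
$\E_\xi\nabla F_i(\w;\xi)=\nabla f_i(\w)$.
\end{assumption}

\subsection{Convergence Analysis}
Define
\[
\Psi_T=\frac1T\sum_{t=1}^T\E\|\nabla f(\w^t)\|^2,\qquad
\gamma=\eta K,\qquad
\Lambda=\begin{cases}\dfrac1{4C},&p=1,\\[8pt]\dfrac1{4C}+\dfrac1{2ps},&p<1.\end{cases}
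\]
Since $\overline\alpha^t\le1$, the left side of \eqref{eq:target} is at most $\Psi_T$.

\begin{theorem}[Non-asymptotic bound]\label{th:main}
Under Assumptions \ref{a1}--\ref{a4}, for all $\eta>0$, $\rho\ge0$, $T\ge1$ and $G\ge\sqrt{B^2+\sigma_l^2}+L\rho$,
\begin{equation}\label{eq:main}
\Psi_T\le
\underbrace{\frac{2D}{p\gamma T}}_{\text{Descent}}
+\underbrace{\big(L\rho+L\gamma G+\Lambda\gamma G^2\big)^2}_{\text{Bias}}
+\underbrace{\frac{2L\gamma G^2}{pm}}_{\text{Sampling}}
+\underbrace{\frac{2L\sigma^2C^2d}{\gamma m^2}}_{\text{Noise}} .
\end{equation}
\end{theorem}

We now insert the schedule of \cite{shi}. Its condition $\eta=\mathcal O(1/(L\sqrt{KT}))$ has to mean equality up to a constant, because an arbitrarily small step makes no progress.

\begin{theorem}[Convergence bound]\label{th:rate}
Under Assumptions \ref{a1}--\ref{a4}, let $\eta=c/(L\sqrt{KT})$ and $\rho\le r/\sqrt T$, where $c>0$ and $r\ge0$. Put
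\[
G=\sqrt{B^2+\sigma_l^2}+Lr,\qquad A_1=\big(Lr+c\sqrt K\,G(1+\Lambda G/L)\big)^2 .
\]
\begin{enumerate}
\item[(a)] If $D>0$, then for every $T\ge1$ we have $\Psi_T\le H(X_T+N_T)$, and hence \eqref{eq:target}, with
\[
H=\frac2{cp}+\frac{\sqrt K}{LD}\Big(A_1+\frac{2c\sqrt K\,G^2}{p}\Big).
\]
\item[(b)] If $\sigma>0$, then for every $D\ge0$ and $T\ge1$,
\[
\Psi_T\le\frac{2X_T+3N_T}{cp}+\frac{A_1}{T}+\frac{A_2}{T^{3/2}},\qquad
A_2=\frac{c^3K^{3/2}G^4}{L^2p^2\sigma^2C^2d}.
\]
In particular, \eqref{eq:target} holds with $H=4/(cp)$ as soon as $T(X_T+N_T)\ge cp(A_1+A_2)$. The left side of this condition grows like $\sqrt T$.
\end{enumerate}
\end{theorem}

\begin{remark}
Besides $c,r$ and the problem constants $L,B,\sigma_l,D$, the constant in (a) depends only on $C$ and $K$ and, when $p<1$, on $p$ and a lower bound for $s$. It is otherwise uniform in $T,M,m,d$ and $\sigma$. Part (b) has the shape displayed in \cite{shi}: a $1/\sqrt{KT}$ term and a noise term whose coefficients do not involve $K$ or $C$, with clipping confined to a term of order $1/T$.
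\end{remark}

\begin{remark}
The bounds are informative when $N_T$ is small. For example, fix $\sigma>0$, $C$, $K$, $p$ and $d$, and take $m=\lceil\sqrt T\rceil$. Then $A_1=\mathcal O(\sqrt T)$, and (b) gives $\Psi_T=\mathcal O(T^{-1/2})$ for both algorithms.
\end{remark}

\section{Counterexamples}\label{sec:ex}

One might hope for a constant $H$ that depends only on the problem and on $c,r$. No such constant exists.

\begin{proposition}[Necessary dependencies]\label{pr:need}
Let $c=L=D=1$, $B=4$, $\sigma_l=0$, $\sigma_g=3$, and fix any $r\ge0$. For each of the parameters $C,K,s,p$, there is a sequence of instances with $\sigma>0$ and $T\to\infty$, in which the other three parameters are fixed, such that the bracket in \eqref{eq:target} tends to zero and the left side stays at least $1/8$.
\end{proposition}

The instances are listed below. In each, $\w^1=0$, $k=1$, gradients are exact, and $m=M$ is even and sufficiently large in terms of $T$. Where $\pm$ occurs, half of the clients take each sign.

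\begin{center}
\begin{tabular}{llll}
\toprule
Varying parameter & Fixed parameters & $d$ & $f_i(\w)$\\
\midrule
$C=T^{-1/2}$ & $K=s=p=1$ & $1$ & $\sin\w\pm3\w$\\
$K=T$ & $C=s=p=1$ & $1$ & $\sin\w\pm3\w$\\
$s=m^{-1/2}$ & $C=K=1$, $p=1/2$ & $2$ & $\sin[\w]_1\pm3[\w]_2$\\
$p=1/(12T)$ & $C=K=s=1$ & $12T$ & $\sin[\w]_1$\\
\bottomrule
\end{tabular}
\end{center}

The first three adapt the known failures of clipping and compression on heterogeneous clients \cite{xzhang,beznosikov,tang}.

\begin{remark}
The constants in the proof of \cite{shi} do not show these dependencies. That proof bounds the clipping error with a polarization identity of reversed sign and then uses $B$ as a lower bound on gradient norms. It also applies the sparsification mask to the noise only. By Proposition \ref{pr:need}, these steps cannot be repaired to give a uniform constant.
\end{remark}

\section{Conclusion}\label{sec:con}

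Clipping, adding Gaussian noise and sparsifying together form a map whose mean is linear up to a quadratic error. This reduces the convergence theorem of \cite{shi} to one inequality for biased gradient descent. The resulting constants are explicit, and the parameter-free reading of the theorem is false. We have not examined the sensitivity, privacy or generalization statements of \cite{shi}.

\begin{thebibliography}{99}
\bibitem{shi} Y. Shi, K. Wei, L. Shen, Y. Liu, X. Wang, B. Yuan, and D. Tao, ``Towards the flatter landscape and better generalization in federated learning under client-level differential privacy,'' arXiv:2305.00873, 2023.
\bibitem{shi-cvpr} Y. Shi, Y. Liu, K. Wei, L. Shen, X. Wang, and D. Tao, ``Make landscape flatter in differentially private federated learning,'' in \emph{CVPR}, 2023. arXiv:2303.11242.
\bibitem{mcmahan} H. B. McMahan, D. Ramage, K. Talwar, and L. Zhang, ``Learning differentially private recurrent language models,'' in \emph{ICLR}, 2018.
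\bibitem{foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, ``Sharpness-aware minimization for efficiently improving generalization,'' in \emph{ICLR}, 2021.
\bibitem{qu} Z. Qu, X. Li, R. Duan, Y. Liu, B. Tang, and Z. Lu, ``Generalized federated learning via sharpness aware minimization,'' in \emph{ICML}, 2022. arXiv:2206.02618.
\bibitem{xzhang} X. Zhang, X. Chen, M. Hong, Z. S. Wu, and J. Yi, ``Understanding clipping for federated learning: Convergence and client-level differential privacy,'' in \emph{ICML}, 2022. arXiv:2106.13673.
\bibitem{koloskova} A. Koloskova, H. Hendrikx, and S. U. Stich, ``Revisiting gradient clipping: Stochastic bias and tight convergence guarantees,'' in \emph{ICML}, 2023. arXiv:2305.01588.
\bibitem{jzhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, ``Why are adaptive methods good for attention models?'' in \emph{NeurIPS}, 2020.
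\bibitem{khanh} P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran, ``Fundamental convergence analysis of sharpness-aware minimization,'' in \emph{NeurIPS}, 2024.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{beznosikov} A. Beznosikov, S. Horv\'ath, P. Richt\'arik, and M. Safaryan, ``On biased compression for distributed learning,'' arXiv:2002.12410, 2020.
\bibitem{hu} R. Hu, Y. Guo, and Y. Gong, ``Federated learning with sparsified model perturbation: Improving accuracy under client-level differential privacy,'' arXiv:2202.07178, 2022.
\bibitem{chen} X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, ``Distributed training with heterogeneous data: Bridging median- and mean-based algorithms,'' in \emph{NeurIPS}, 2020.
\bibitem{tang} Z. Tang, Y. Wang, and T.-H. Chang, ``$z$-SignFedAvg: A unified stochastic sign-based compression for federated learning,'' arXiv:2302.02589, 2023.
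\bibitem{judge} G. G. Judge and M. E. Bock, \emph{The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics}. North-Holland, 1978.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

\appendices
\section{Main Proof}\label{app}

\subsection{Notations and Preliminaries}
Let $\varphi$ be the standard normal density, and put
\[
\kappa=\frac1d\,\E\|\topk_k(\zeta)\|^2,\qquad\zeta\sim\mathcal N(0,I_d).
\]
The $k$ largest squared coordinates carry at least a fraction $k/d$ of the total, so $p\le\kappa\le1$.

We quote only Pinsker's inequality \cite{tsybakov}: $|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2}$ for probability measures $P,P'$ and any event $E$. For $P=\mathcal N(a,I)$ and $P'=\mathcal N(0,I)$ the divergence is $\|a\|^2/2$, so the bound is $\|a\|/2$.

\subsection{Preliminary Lemma}

\begin{lemma}[The mechanism is nearly linear]\label{le:Q}
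For every $x\in\mathbb R^d$,
\[
\|\kappa^{-1}\E Q(x)-x\|\le\Lambda\|x\|^2,\qquad
\E\|Q(x)\|^2\le2\|x\|^2+2\kappa ds^2 .
\]
\end{lemma}

\begin{proof}
Let $a=\clip(x)$. Then $\|a\|\le\|x\|$ and
\[
\|a-x\|=(\|x\|-C)_+\le\frac{\|x\|^2}{4C},
\]
because $(\|x\|-2C)^2\ge0$. The triangle inequality on the $k$ selected coordinates gives $\|Q(x)\|\le\|a\|+\|\topk_k(z)\|$, which proves the second claim. If $p=1$, then $\kappa=1$ and $\E Q(x)=a$, which proves the first. If $p<1$, the first claim follows from $\kappa\ge p$ and
\begin{equation}\label{eq:topk}
\|\E\topk_k(a+z)-\kappa a\|\le\frac{\|a\|^2}{2s}.
\end{equation}

To prove \eqref{eq:topk}, rescale so that $s=1$. Put $y=a+z$, fix a coordinate $j$, and let $\theta$ be the $k$-th largest of the $|y_l|$ with $l\ne j$. Then $\theta$ is independent of $y_j$, and almost surely coordinate $j$ is kept exactly when $|y_j|>\theta$.

Let $R=\|(y_j,z',z'')\|$, where $z',z''$ are two further independent standard normals. In spherical coordinates, the density of $R$ at $u>0$ is
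\[
q(u)=\frac{u^2}{\sqrt{2\pi}}\,e^{-(u^2+a_j^2)/2}\int_{-1}^1e^{ua_jv}\,dv,
\qquad\text{so that}\qquad
a_jq(u)=u\big(\varphi(u-a_j)-\varphi(u+a_j)\big).
\]
Integrating the last identity over $u>\theta$ and averaging over $\theta$ gives
\[
\E\big[y_j\mathbf 1\{|y_j|>\theta\}\big]=a_j\lambda_j(a),\qquad\text{where }\lambda_j(a)=\mathbb P(R>\theta).
\]
At $a=0$ we have $q(u)=2u^2\varphi(u)$. Hence $\lambda_j(0)=\E[z_j^2\mathbf 1\{|z_j|>\theta\}]=\kappa$, by symmetry among the coordinates. Finally, $\lambda_j(a)$ is the probability that $(y,z',z'')\sim\mathcal N((a,0,0),I_{d+2})$ lies in a set that does not depend on $a$. Pinsker's inequality gives $|\lambda_j(a)-\kappa|\le\|a\|/2$. Multiplying by $|a_j|$ and summing the squares over $j$ proves \eqref{eq:topk}.
\end{proof}

\subsection{Proof of Convergence Analysis}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $b=L\rho+L\gamma G+\Lambda\gamma G^2$. If $L\gamma>1$, then $\Psi_T\le B^2\le b^2$ and we are done. So let $L\gamma\le1$. Fix a round $t$, let $\E_t$ denote expectation given the earlier rounds, and write $\w=\w^t$, $\Delta_i=\Delta_i^t$ and $U=\w^{t+1}-\w^t$. By Assumptions \ref{a1} and \ref{a4}, $\nabla f_i$ and $\nabla f$ are $L$-Lipschitz.

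\smallskip
\emph{Mean of $U$.}
Assumption \ref{a1} gives $\|\tilde g_i^\ell-g_i^\ell\|\le L\rho$, and Assumptions \ref{a2}--\ref{a4} give $\E_t\|g_i^\ell\|^2\le B^2+\sigma_l^2$. By Minkowski's inequality, $\E_t\|\tilde g_i^\ell\|^2\le G^2$, and therefore
\begin{equation}\label{eq:size}
\E_t\|\w_i^\ell-\w\|^2\le\gamma^2G^2\qquad(0\le\ell\le K).
\end{equation}
Since $\E_tg_i^\ell=\E_t\nabla f_i(\w_i^\ell)$, it follows that $\|\E_t\tilde g_i^\ell-\nabla f_i(\w)\|\le L\rho+L\gamma G$. We sum this over $\ell$, and we apply Lemma \ref{le:Q} given $\Delta_i$, using \eqref{eq:size} with $\ell=K$. The two results are
\[
\|\E_t\Delta_i+\gamma\nabla f_i(\w)\|\le\gamma(L\rho+L\gamma G),\qquad
\|\kappa^{-1}\E_tQ(\Delta_i)-\E_t\Delta_i\|\le\Lambda\gamma^2G^2 .
\]
Uniform sampling gives $\E_tU=\frac1M\sum_i\E_tQ(\Delta_i)$. With $\beta=\kappa\gamma$, we conclude that
\begin{equation}\label{eq:mean}
\E_tU=-\beta\big(\nabla f(\w)+e\big),\qquad\|e\|\le b .
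\end{equation}

\emph{Variance of $U$.}
The vectors $Y_i=Q(\Delta_i)-\E_tU$ are conditionally independent, and their means sum to zero. Hence $\sum_{i\ne j}\E_t\langle Y_i,Y_j\rangle=-\sum_i\|\E_tY_i\|^2\le0$. All pairs of clients are sampled with the same probability, so the cross terms in $\E_t\|\frac1m\sum_{i\in\mathcal W^t}Y_i\|^2$ may be dropped. By Lemma \ref{le:Q} and \eqref{eq:size},
\begin{equation}\label{eq:var}
\E_t\|U-\E_tU\|^2\le\frac1{mM}\sum_i\E_t\|Y_i\|^2
\le\frac1{mM}\sum_i\E_t\|Q(\Delta_i)\|^2
\le\frac{2\gamma^2G^2+2\kappa ds^2}{m}=:V .
\end{equation}

\emph{Descent.}
By smoothness, \eqref{eq:mean}, \eqref{eq:var} and $L\beta\le1$,
\begin{align*}
\E_tf(\w^{t+1})-f(\w)
&\le-\beta\langle\nabla f(\w),\nabla f(\w)+e\rangle+\frac\beta2\|\nabla f(\w)+e\|^2+\frac{LV}2\\
&=-\frac\beta2\|\nabla f(\w)\|^2+\frac\beta2\|e\|^2+\frac{LV}2 .
\end{align*}
Taking expectations and summing over $t$ gives
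\[
\Psi_T\le\frac{2D}{\beta T}+b^2+\frac{LV}\beta
=\frac{2D}{\kappa\gamma T}+b^2+\frac{2L\gamma G^2}{\kappa m}+\frac{2Lds^2}{\gamma m}.
\]
Since $\kappa\ge p$ and $s^2=\sigma^2C^2/m$, this proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Here $L\gamma=c\sqrt{K/T}$. The four terms of \eqref{eq:main} are at most
\[
\frac{2X_T}{cp},\qquad\frac{A_1}T,\qquad\frac{2c\sqrt K\,G^2}{p\sqrt T},\qquad\frac{2N_T}{cp},
\]
respectively. Part (a) follows from $1/T\le1/\sqrt T=\sqrt KX_T/(LD)$. For (b), bound the third term instead by the inequality of arithmetic and geometric means:
\[
\frac{2L\gamma G^2}{pm}\le\frac{L\sigma^2C^2d}{\gamma m^2}+\frac{L\gamma^3G^4}{p^2\sigma^2C^2d}
=\frac{N_T}{cp}+\frac{A_2}{T^{3/2}}.\qedhere
\]
\end{proof}

\subsection{Proof of the Counterexamples}
This subsection is not used in the convergence proof.

\begin{proof}[Proof of Proposition \ref{pr:need}]
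In every instance $f(\w)=\sin[\w]_1$, and the assumptions hold with the stated constants. Since $k=1$ and $s\le1$, the bracket in \eqref{eq:target} is at most $T^{-1/2}+10/T+\sqrt T/m$. This tends to zero if $m\ge T$. It remains to bound the left side from below for each $T\ge10$ and all large even $m$.

\smallskip
\emph{The parameters $C$ and $K$.}
In both rows $C=\gamma$. Every local gradient lies in $[2,4]$ for one half of the clients and in $[-4,-2]$ for the other half. So the clipped updates are $\mp\gamma$, they cancel, and $\overline\alpha^t\ge1/4$. The iterate $\w^t$ is therefore a centered Gaussian, and $\E\cos^2\w^t=(1+\E\cos2\w^t)/2\ge1/2$. The left side is at least $1/8$.

\smallskip
\emph{The parameter $s$.}
Here $\gamma=T^{-1/2}$. The first coordinate of each update has magnitude at most $\gamma$, and the second has magnitude $3\gamma$. As $\gamma\sqrt{10}\le1$, nothing is clipped. With $T$ fixed, the probability that one of the $2mT$ noise coordinates has magnitude at least $\gamma$ is at most $4mTe^{-m\gamma^2/2}$, which tends to zero as $m\to\infty$. Outside this event no client transmits its first coordinate, so $[\w^t]_1=0$ for all $t$. The left side tends to $1$. (With $\sigma=0$ it equals $1$, which is why $p<1$ requires $\sigma>0$.)

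\smallskip
\emph{The parameter $p$.}
Again $\gamma=T^{-1/2}$, and $\|\Delta_i^t\|\le\gamma\le C$, so nothing is clipped. We have
\[
\kappa=\frac1d\,\E\max_j\zeta_j^2\le\frac1d\Big(\E\sum_j\zeta_j^4\Big)^{1/2}=\sqrt{3/d}=\frac1{2\sqrt T}.
\]
By \eqref{eq:topk}, each increment of $\w^t$ has conditional mean of norm at most $\kappa\gamma+\gamma^2/2\le1/T$. By \eqref{eq:var}, its conditional variance is $\mathcal O(1/m)$ for fixed $T$. Thus, for $t\le T$, the iterate $\w^t$ is a vector of norm at most $1$ plus a martingale that tends to zero in mean square as $m\to\infty$. The lower limit of the left side is at least $\cos^21>1/8$.
\end{proof}

\end{document}
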